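# Axis-by-Axis MRAC-RL under Input Coupling: Sharp Fast-Adaptation Limits and a Relative Gain Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MRAC-RL architecture of Guha and Annaswamy uses a single-input adaptive loop to make a plant follow a simulator driven by a learned policy. When one such loop serves each axis of a quadrotor, a weakened rotor couples the loops through an unknown matrix $G$. We determine when a large adaptation gain $\gamma$ still makes the plant follow the simulator. We work in continuous time on a fixed horizon, with bounded commands, unsaturated inputs, a constant invertible $G$, and regressors that contain a constant and the local state.

Call $G$ reciprocal if $DG$ is symmetric positive definite for some positive diagonal $D$. For reciprocal, nondiagonal $G$ and large $\gamma$ and $N$, the worst error over commands of total variation at most $N$ has exact order $\min\{N\gamma^{-1/2},\gamma^{-1/6}\}$. For general $G$, with $N$ a small power of $\gamma$, the error tends to zero if and only if every irreducible diagonal block of $G$ is reciprocal. For a quadrotor linearized at hover with one weakened rotor, this holds exactly when that rotor's column of the relative gain array of the mixer is nonnegative.

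## I. INTRODUCTION

A policy obtained by reinforcement learning (RL) is only as reliable as the agreement between the plant and the simulator used for training. Guha and Annaswamy [1] enforce this agreement online. Their policy continues to drive the simulator, and a model reference adaptive controller (MRAC) makes the plant track the simulated state. They prove boundedness and asymptotic tracking for single-input plants.

The most demanding experiment in [1] lies outside that theorem. A quadrotor model is split into four single-input subsystems, which we read as receiving one adaptive loop each, and one propeller then loses effectiveness. This fault couples the axes through their inputs, so the matching conditions have no solution. The reported landing rates nevertheless improve substantially. This raises the question of why independent loops survive such a fault, and whether they would do so on another airframe.

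We answer it for fast adaptation, under the assumptions of Section II. The loops succeed because the rows of the mixer in [1] are orthogonal. Coupling still has a price: the worst transient error over bounded commands decays like $\gamma^{-1/6}$, whereas uncoupled loops achieve $O(\gamma^{-1/2})$. If the two booms of the same vehicle are skewed by any small amount, the worst error does not decay at all.

### A. Related Work

*1) Multivariable and Decentralized Adaptive Control:* The sequel [2] to [1] adapts a full gain matrix and assumes a symmetric positive definite effectiveness matrix. Barkana, Teixeira and Hsu [3] weaken symmetry to diagonalizability with positive eigenvalues. Hsu et al. [4] show that this condition characterizes a generalized passivity property. The least-squares design of [5] also uses regressors that span the channels.

Among decentralized schemes, [6] dominates state interconnections by local gains. The closest result on input coupling is that of Sun et al. [7], who prove stabilization by increasing diagonal gains when the input matrix is an H-matrix with positive diagonal. These works give sufficient conditions for closed-loop stability. We know of no earlier necessary and sufficient condition for independent MRAC loops. Section III shows that, for these loops, neither the condition of [3], [4] nor that of [7] makes the transient error vanish.

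*2) Transients and Actuator Faults:* Transient bounds of order $\gamma^{-1/2}$ are standard under matching [8]. Rodrigues and Oliveira [9] find this order sharp for the residual error of a relative-degree-one binary MRAC loop under disturbances of bounded rate. Parameter drift caused by periodic commands is known from Rohrs et al. [10]. The exponent $1/6$ appears to be new.

The eigenvalues of the coupling matrix of a damaged quadrotor are used in [11] for a different controller. The relative gain array is due to Bristol [12], and its link with diagonal input uncertainty to Skogestad and Morari [13].

Our upper bounds build on the passification argument of [14], [3]. The command in the sharp lower bound exploits a geometric phase, as in nonholonomic steering [15].

Section II formulates the problem. Section III proves the error law, the classification, and an infinite-horizon result. Section IV treats the quadrotor, and Section V concludes.

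## II. PROBLEM STATEMENT

Consider $m$ axes, with plant and simulator

$$\dot x_i=A_ix_i+B_i\big[(Gu)_i+\alpha_i^T\zeta_i(x_i)\big],\tag{1}$$

$$\dot x_{r,i}=A_ix_{r,i}+B_i\big[r_i+\alpha_{r,i}^T\zeta_i(x_{r,i})\big].\tag{2}$$

Each $(A_i,B_i)$ is a controllable single-input chain of integrators, as in [1]. The vectors $\alpha_i$ and the invertible matrix $G$ are constant and unknown. The simulator receives no feedback from the plant, so a policy acts only through the command $r(t)$ that it produces.

### A. The Inner Loop

Let $e_i=x_i-x_{r,i}$. Choose $A_{H,i}=A_i+B_i\alpha_{H,i}^T$ Hurwitz, and let $P_iA_{H,i}+A_{H,i}^TP_i=-Q_i\prec0$. The controller of [1] on axis $i$ is

$$\xi_i=r_i-\alpha_{r,i}^T[\zeta_i(x_i)-\zeta_i(x_{r,i})]+\alpha_{H,i}^Te_i,\qquad u_i=\hat K_i^T\zeta_i(x_i)+\hat k_i\xi_i,\tag{3}$$

$$\dot{\hat K}_i=-\gamma\,\Gamma_i\zeta_i(x_i)\,e_i^TP_iB_i,\qquad \dot{\hat k}_i=-\gamma\,\gamma_i\xi_i\,e_i^TP_iB_i.\tag{4}$$

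The *tuning* $(\alpha_{H,i},Q_i,\Gamma_i\succ0,\gamma_i>0)$ is fixed, and $\gamma$ is a common adaptation gain. Except in Theorem 3, we start from $x(0)=x_r(0)=x_0$, $\hat K_i(0)=0$ and $\hat k_i(0)=1$.

Fix $T,U>0$. Commands are measurable and satisfy $|r_i(t)|\le U$.

*Assumption A1:* The solutions of (2) under all commands remain in one compact set on $[0,T]$. This is automatic for affine $\zeta_i$.

*Assumption A2:* Each $\zeta_i$ is smooth, and its entries include the constant $1$ and the entries of $x_i$.

### B. Modeling Uncertainty

Let $E(\gamma,N)$ be the supremum of $|e(t)|$ over $t\le T$ and over commands of total variation at most $N$. The value $N=\infty$ imposes no restriction, and $E=\infty$ if a solution escapes. We say that the inner loop *transfers policies* if $E(\gamma,\gamma^s)\to0$ as $\gamma\to\infty$ for some $s>0$.

For positive diagonal $G$, the Lyapunov function of [1] is nonincreasing and starts at $O(1/\gamma)$. Hence $E(\gamma,\infty)=O(\gamma^{-1/2})$.

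A matrix $G$ is *reciprocal* if $DG$ is symmetric positive definite for some $D=\operatorname{diag}(d_i)\succ0$. Then $DG^{-1}=D(DG)^{-1}D$ is symmetric positive definite too. After a permutation of the axes, any $G$ is block lower triangular with irreducible diagonal blocks, possibly of size one. We call these its *blocks*.

### C. Example

The quadrotor of [1], linearized at hover, consists of four integrator chains driven by the vertical force and three moments. Its mixer, which maps rotor thrusts to this wrench, is the case $L'=0$ of

$$M=\begin{bmatrix}1&1&1&1\\ L&L'&-L&-L'\\ L'&L&-L'&-L\\ \mu&-\mu&\mu&-\mu\end{bmatrix}.\tag{5}$$

For $0<|L'|<L$, the two booms are not perpendicular.

Let $u_h$ be the hover wrench, and let the diagonal matrix $\Lambda\succ0$ hold the effectiveness of the rotors. The requested thrusts are $M^{-1}(u_h+u)$. This gives (1) with $\zeta_i=(1,x_i)$, $\alpha_{r,i}=0$, and

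$$G=M\Lambda M^{-1},\qquad \alpha_i^T\zeta_i=\big((G-I)u_h\big)_i.\tag{6}$$

Errors in mass and inertia multiply $G$ on the left by a positive diagonal matrix.

## III. POLICY TRANSFER UNDER INPUT COUPLING

Positive constants $c,C$ may depend on the plant, the tuning, $x_0$, $T$ and $U$. They never depend on $\gamma$, $N$ or the command. The standard basis vectors are $\mathbf e_i$.

### A. A Comparison Lemma

Put $\pi_i=B_i^TP_iB_i$ and $F_i=B_i^TP_i/\pi_i$, and split the error into $y_i=F_ie_i$ and $z_i=e_i-B_iy_i$. With $\psi_i=(\pi_i\Gamma_i)^{1/2}\zeta_i$ and $g_i=(\pi_i\gamma_i)^{1/2}$, define

$$\omega_i=(\psi_i(x_i),\,g_i\xi_i),\qquad \theta_i=\big((\pi_i\Gamma_i)^{-1/2}\hat K_i,\ \hat k_i/g_i\big).$$

Writing $A_H,B,F,P,Q$ for the block diagonal matrices, the closed loop becomes

$$\begin{aligned}\dot y&=Gu-r+\varphi(x_r,e)+w,& u_i&=\omega_i^T\theta_i,\\ \dot z&=(I-BF)A_He,& \dot\theta_i&=-\gamma\omega_iy_i.\end{aligned}\tag{7}$$

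Here $\varphi_i=F_iA_{H,i}e_i+(\alpha_i-\alpha_{r,i})^T\zeta_i(x_i)-(\xi_i-r_i)$ is a smooth function of $(x_{r,i},e_i)$ alone. The signal $w$ is zero for the whole system. When we consider one block, it will represent the inputs of earlier blocks.

Let $\bar\omega_i=(\psi_i(x_{r,i}),g_ir_i)$. For bounded $e$ and a smooth function $\chi_i$,

$$\Delta_i:=\omega_i-\bar\omega_i=\chi_i(x_r)\,y_i+O(|z|+|e|^2).\tag{8}$$

By A2 there are constant vectors $\iota_i,\iota_i'$ with $\iota_i^T\omega_i=1$ and $\iota_i'^T\omega_i=F_ix_i$. Thus $\ell_i=\iota_i'-(F_ix_{r,i})\iota_i$ satisfies

$$\ell_i^T\omega_i=y_i,\qquad |\ell_i|+|\dot\ell_i|\le C.$$

For an absolutely continuous path $(\eta,\theta^*)$, intended to approximate $(y,\theta)$, define the defects

$$a=\dot\eta-G\operatorname{col}(\bar\omega_i^T\theta_i^*)+r-\varphi(x_r,0)-w,\qquad b_i=\dot\theta_i^*+\gamma\bar\omega_i\eta_i.$$

*Lemma 1:* Let A1 and A2 hold, and let $G$ be reciprocal. There are constants $c_0,C_0$ with the following property. Suppose that $T_1\le T$, $w\in L^2$ and $1\le\rho\le c_0T_1\sqrt\gamma$. With norms taken on $[0,T_1]$ and $S=\|\theta^*\|_\infty$, suppose that

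- (H1) $|\theta^*(0)|+\sqrt\gamma\,\|\eta\|_\infty+\|b\|_1+T_1S\le\rho$;
- (H2) $\gamma\|a\|_2^2+\gamma(\rho+S)^2\|\eta\|_2^2\le\rho^3$;
- (H3) $\chi_i(x_r)^T\theta_i^*\le\rho$ for all $i$ and $t$.

Then the solution exists on $[0,T_1]$, and

$$\sqrt\gamma\,\|e\|_\infty+\|\theta-\theta^*\|_\infty+\gamma\|y\|_2^2\le C_0\rho.\tag{9}$$

*Proof:* Work on an interval $[0,t]\subset[0,T_1]$ where $|e|\le T_1$, and let $Y$ be the $L^2$ norm of $y$ there. Since $z(0)=0$, Gronwall's inequality gives $|z(t')|\le C\int_0^{t'}|y|$. On $[0,t]$ we therefore have

$$\|z\|_2\le CT_1Y,\qquad \|e\|_2\le CY,\qquad \|e\|_\infty\le C\|y\|_\infty.\tag{10}$$

Let $\kappa=K\rho$, with $K\geq 1$ to be chosen. Set $\tilde y=y-\eta$, $\tilde\theta_i=\theta_i-\theta_i^*+\kappa\ell_i$, and

$$V=\tilde y^TDG^{-1}\tilde y+\gamma^{-1}\sum_i d_i|\tilde\theta_i|^2.$$

We have $u_i=\omega_i^T\tilde\theta_i+\omega_i^T\theta_i^*-\kappa y_i$. The terms $d_i\tilde y_i\omega_i^T\tilde\theta_i$ cancel in $\dot V$, leaving

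$$\begin{aligned}\tfrac12\dot V={}&-\kappa\tilde y^TDy+\sum_i d_i\tilde y_i\Delta_i^T\theta_i^*+\tilde y^TDG^{-1}\big[\varphi(x_r,e)-\varphi(x_r,0)-a\big]\\&+\gamma^{-1}\sum_i d_i\tilde\theta_i^T\big(\kappa\dot\ell_i-b_i-\gamma\eta_i\Delta_i\big).\end{aligned}$$

Put $h=\sqrt{\rho/\gamma}$ and $\bar V=\sup_{[0,t]}V$. By (H2), $\|a\|_2\le\rho h$, $\|\eta\|_2\le h$ and $S\|\eta\|_2\le\rho h$. Using also (8), (10), (H1) and (H3), the integrals of the four terms are at most

$$-cK\rho Y^2+CK\rho hY,\qquad C\rho Y^2+C\rho hY,$$

$$C(Y+h)(Y+\rho h),\qquad C\sqrt{\bar V}\,\big(K\rho/\sqrt\gamma+\sqrt\rho\,Y\big),$$

respectively, with $c,C$ independent of $K$ and $T_1$. Moreover, $V(0)\le CK^2\rho^2/\gamma$. For a sufficiently large fixed $K$, Young's inequality gives

$$V(t)+\rho Y^2\le\tfrac12\bar V+C\rho^2/\gamma.$$

The same inequality holds at all earlier times, so $\bar V+\rho Y^2\le C\rho^2/\gamma$. This proves (9) on $[0,t]$. With $c_0=1/(2C_0)$ it gives $|e|\le T_1/2$, so the interval extends to $[0,T_1]$. $\blacksquare$

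### B. The Exact Error Law

*Theorem 1:* Let A1 and A2 hold, and let $G$ be reciprocal and not diagonal. For every tuning there are $\gamma_0,N_0$ such that, for $\gamma\ge\gamma_0$ and $N_0\le N\le\infty$,

$$c\min\{N\gamma^{-1/2},\gamma^{-1/6}\}\le E(\gamma,N)\le C\min\{N\gamma^{-1/2},\gamma^{-1/6}\}.$$

*Proof:* For the upper bound, use Lemma 1 with $T_1=T$ and $\eta=0$. The choice $\theta^*=0$ has $b=0$ and bounded $a$, so $\rho=C\gamma^{1/3}$ is admissible.

If $1\le N\le\gamma^{1/3}$, mollify $r$ to a command $\tilde r$ of variation at most $N$ with $\|r-\tilde r\|_2\le\gamma^{-1/2}$. Take $\theta_i^*=[G^{-1}(\tilde r-\varphi(x_r,0))]_i\,\iota_i$. Then $a=r-\tilde r$ and $\|b\|_1\le CN$, so $\rho=CN$ is admissible.

For the lower bound, the command traverses a closed curve $n$ times, which winds one parameter up to size $n$. A step then converts that parameter into tracking error.

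*Step 1: The closed curve.* Let $H=G^{-1}$, and number the axes so that $H_{12}\ne0$. Define the following functions of $(x_r,r)$, where $|\psi_k|\ge c$ by A2:

$$v=H(r-\varphi(x_r,0)),\qquad \hat v_k=v_k/|\bar\omega_k|,\qquad \phi_k=\arctan(g_kr_k/|\psi_k|),$$

$$\mathsf n_k=\bar\omega_k/|\bar\omega_k|,\qquad \mathsf t_k=\big(-\sin\phi_k\;\psi_k/|\psi_k|,\ \cos\phi_k\big).$$

The unit vectors $\mathsf n_k,\mathsf t_k$ are orthogonal. With a prime denoting $\partial/\partial r_k$, they satisfy $\mathsf n_k'=\phi_k'\mathsf t_k$ and $\mathsf t_k'=-\phi_k'\mathsf n_k$.

Freeze $x_r=x_0$. For a closed curve in the $(r_1,r_2)$-plane, set

$$J_k=-\oint v_kf_k(r_k)\,dr_k,\qquad f_k(r_k)=\frac{\phi_k'}{|\bar\omega_k|}=\frac{g_k|\psi_k|}{(|\psi_k|^2+g_k^2r_k^2)^{3/2}}.$$

For a counterclockwise circle, Green's theorem gives $J_1=H_{12}\iint f_1(r_1)$ and $J_2=-H_{21}\iint f_2(r_2)$. Also $J_k=0$ for $k>2$.

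Choose an interval in $(0,U)$ on which the continuous function $\chi_1^T\mathsf t_1$ of $r_1$ does not change sign. Over this interval, take a small circle and a translate of it in the $r_1$ direction. Traverse the two in opposite senses, joining them by a segment traversed both ways. Then $J_2=0$, while $J_1\neq0$ because $f_1$ is strictly decreasing on $(0,U)$. After reversing the curve if necessary,

$$J_1\ne0,\qquad J_k=0\ \ (k>1),\qquad J_1\chi_1^T\mathsf t_1\le0\ \text{ along the curve}.\tag{11}$$

Fix a smooth 1-periodic parametrization $r^\circ$, with zero speed at the corners.

*Step 2: Winding up.* Let $\delta>0$ be small, and let $n$ be an integer with $1/\delta\le n\le\delta^2\gamma^{1/3}$. Constants in this step are independent of $\delta$ and $n$. On $[0,\delta]$, apply $r(t)=r^\circ(\nu t)$ with $\nu=n/\delta$. Along the actual reference trajectory, define

$$\theta_k^*=\hat v_k\mathsf n_k+\sigma_k\mathsf t_k,\qquad \dot\sigma_k=-\hat v_k\phi_k'\dot r_k,\qquad\sigma_k(0)=0,$$

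$$\eta_k=\frac{\sigma_k\phi_k'\dot r_k-\partial_r\hat v_k\cdot\dot r}{\gamma|\bar\omega_k|}.$$

Since $\bar\omega_k^T\theta_k^*=v_k$, we have $a=\dot\eta$. All terms containing $\dot r$ cancel in $b_k$, leaving only those containing $\dot x_r$. Hence

$$|\sigma|+|\theta^*|+|b|\le Cn,\qquad |\eta|\le Cn\nu/\gamma,\qquad |a|\le Cn\nu^2/\gamma.$$

Since $|x_r-x_0|\le C\delta$ and $\delta n\ge1$, we also have

$$\theta_k^*(t)=\nu tJ_k\,\mathsf t_k(x_0,r(t))+O(\delta n).\tag{12}$$

Take $T_1=\delta$. The left side of (H1) is at most $C\delta n+Cn^2/(\delta\sqrt\gamma)\le C\delta n$. By (11) and (12), the left side of (H3) is at most $C\delta n$. If $\rho\le n$, the left side of (H2) is at most $Cn^6/(\delta^3\gamma)\le C\delta^3n^3$.

Lemma 1 therefore applies with $\rho=C_1\delta n$ for a constant $C_1$, provided that $\delta\le1/C_1$ and $\gamma$ is large. So (12) also holds for $\theta$. Fix $\delta$ small enough. Then the last entry $q^\circ$ of $\theta_1(\delta)$ satisfies $|q^\circ|\ge cn$, and $|\theta(\delta)|\le Cn$.

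*Step 3: Release.* Put $\epsilon=\gamma^{-1/2}$. Continue the command after time $\delta$ in two ways, by $r=0$ and by $r=U\mathbf e_1$. Suppose that both solutions satisfy $|e|\le\lambda n\epsilon$ on $[\delta,\delta+\epsilon]$, where $\lambda\le1$. By (7), on that interval

$$\theta=\theta(\delta)+O(\lambda n),\qquad \omega_k=\big(\psi_k(x_{r,k}(\delta)),\,g_kr_k\big)+O(n\epsilon).$$

The two values of $\dot y$ thus differ by $g_1Uq^\circ G\mathbf e_1+O(\lambda n+n^2\epsilon+1)$. Integrating and dividing by $n\epsilon$ gives

$$c\le C(\lambda+n\epsilon+1/n).$$

As $n\epsilon\le\gamma^{-1/6}$, this fails for a small fixed $\lambda$ once $n$ and $\gamma$ are large. One of the two commands therefore produces an error of at least $\lambda n\gamma^{-1/2}$. Both have variation at most $C_2n$. Taking $n=\lfloor\min\{N/C_2,\delta^2\gamma^{1/3}\}\rfloor$ completes the proof. $\blacksquare$

A policy that updates its command at a fixed rate has bounded $N$, so it retains the order $\gamma^{-1/2}$. The worst error grows linearly with the activity of the policy, however, until $N$ is of order $\gamma^{1/3}$. Uncoupled loops have no such growth.

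### C. A Necessary and Sufficient Condition

*Theorem 2:* Let A1 and A2 hold, and let $G$ be invertible. For every tuning and all sufficiently large $\gamma$:

(a) If every block of $G$ is reciprocal, then $E(\gamma,\gamma^s)\le C\gamma^{-s}$, where $s=3^{-m}/2$.

(b) Otherwise, $E(\gamma,C\log\gamma)\ge c$.

In particular, the inner loop transfers policies if and only if every block of $G$ is reciprocal.

*Proof of (a):* Let $N=\gamma^s$ and $s_k=(1-3^{-k})/2$. Then $3s_k=1+s_{k-1}$, and $s_k+s\le1/2$ for $k\le m$. We show by induction that the signals of block $k$ satisfy

$$\|e\|_\infty\le C\gamma^{s_k-1/2},\qquad \|u\|_2^2\le C\gamma^{s_k}.$$

The block obeys (7) with its own reciprocal matrix, and with $\|w\|_2^2\le C\gamma^{s_{k-1}}$. Lemma 1 applies with $\eta=0$, $\theta^*=0$ and $\rho=C\gamma^{s_k}$. It gives the bound on $e$, together with $\|\theta\|_\infty+\gamma\|y\|_2^2\le C\rho$.

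To bound $u$, multiply the equation for $\dot y$ by $u^TD$ and integrate $u^TD\dot y$ by parts. In the Stieltjes sense,

$$du_i=-\gamma|\omega_i|^2y_i\,dt+\theta_i^Td\omega_i,\qquad |d\omega_i|\le C|dr|+C(1+|u|+|w|)\,dt.$$

Since $DG\succ0$, we obtain

$$c\|u\|_2^2\le(1+\|w\|_2)\|u\|_2+\gamma\|y\|_2^2+(1+N)\rho\|y\|_\infty+\rho\|y\|_2\,(1+\|u\|_2+\|w\|_2).$$

As $N\rho\le C\sqrt\gamma$, the second and third terms are $O(\rho)$. Both $1+\|w\|_2$ and $\rho\|y\|_2$ are $O(\sqrt\rho)$. Thus $\|u\|_2^2\le C\rho$, which closes the induction. $\blacksquare$

For (b), we pass to the fast time $\tau=\sqrt\gamma\,t$, and a prime now denotes $d/d\tau$. Let $\Psi=\operatorname{diag}|\psi_i(x_{0,i})|$ and $\Omega(r)=\operatorname{diag}(g_ir_i)$. Consider the affine system

$$y'=G\big(\Psi p+\Omega(r)q\big)+\varphi(x_0,0)-r,\qquad p'=-\Psi y,\qquad q'=-\Omega(r)y,\tag{13}$$

with $y(0)=p(0)=0$ and $q_i(0)=1/g_i$. We say that a function *grows exponentially* if its upper Lyapunov exponent is positive.

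*Lemma 2:* Suppose that the solution of (13) grows exponentially under a piecewise constant, eventually periodic command $r^\sharp(\tau)$. Then, for large $\gamma$, the command $r^\sharp(\sqrt\gamma\,t)$ gives $|e(t)|\ge c$ in the nonlinear closed loop at some time $t\le C\gamma^{-1/2}\log\gamma$.

*Proof:* Let $\epsilon=\gamma^{-1/2}$, $\vartheta=\epsilon\theta$ and $Z=(y,\vartheta,z,x_r-x_0,\epsilon)$. By (7),

$$y'=G\operatorname{col}(\omega_i^T\vartheta_i)+\epsilon(\varphi-r),\qquad \vartheta_i'=-\omega_iy_i,\qquad \epsilon'=0,$$

while $z'$ and $x_r'$ are $\epsilon$ times smooth functions. The point $Z=0$ is an equilibrium for every $r$, and $Z(0)=\epsilon\,(0,\theta(0),0,0,1)$.

Let $p_i$ be the component of $\vartheta_i$ along $(\psi_i(x_{0,i}),0)$, and let $q_i$ be its last entry. The derivative of $(y,p,q)$ with respect to $\epsilon$ at $\epsilon=0$ solves (13).

We now use the usual cone argument for instability. Let $\Pi$ be the period map and $\mathcal L=D\Pi(0)$. Write $Z=Z_u+Z_c$ according to the eigenvalues of $\mathcal L$ of modulus greater than one and at most one. Choose $\lambda>0$ and norms such that

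$$|\mathcal LZ_u|\ge(1+4\lambda)|Z_u|,\qquad|\mathcal LZ_c|\le(1+\lambda)|Z_c|,\qquad |Z|=\max\{|Z_u|,|Z_c|\}.$$

By hypothesis, the linearized solution has a nonzero unstable component. After a fixed number of periods, the true state therefore lies in the cone $|Z_c|\le|Z_u|$ and has norm of order $\epsilon$.

Choose $\delta$ so that $|\Pi(Z)-\mathcal LZ|\le\lambda|Z|$ for $|Z|\le\delta$. In this ball, $\Pi$ preserves the cone and multiplies norms in it by a factor between $1+3\lambda$ and $C$. Within $O(\log\gamma)$ periods we reach a state with $\delta/C\le|Z|\le\delta$.

During the next period, $Z$ changes by at least $3\lambda\delta/C$. The differential equations bound that change by $C(\sup|y|+\epsilon)$. Hence $\sup|y|\ge c$. $\blacksquare$

Let $\mathcal S$ be the semigroup, with identity, of transition matrices of the homogeneous part of (13) under piecewise constant commands.

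*Lemma 3:* If $G$ is irreducible and invertible, then $\mathcal S$ has no nontrivial invariant subspace in $\mathbb R^{3m}$. If in addition $G$ is not reciprocal, some $\Phi\in\mathcal S$ has spectral radius greater than one.

*Proof:* The system matrix is $X_0+\sum_i g_ir_iX_i$, where

$$X_0(y,p,q)=(G\Psi p,-\Psi y,0),\qquad X_i(y,p,q)=q_i\mathsf y_i-y_i\mathsf q_i,$$

with $\mathsf y_i=(G\mathbf e_i,0,0)$ and $\mathsf q_i=(0,0,\mathbf e_i)$. In particular,

$$X_i\mathsf q_i=\mathsf y_i,\qquad X_j\mathsf y_i=-G_{ji}\mathsf q_j.\tag{14}$$

A nonzero invariant subspace $W$ of $\mathcal S$ is invariant under $X_0,\dots,X_m$. Applying $X_0$ if necessary, we find a vector in $W$ with $(y,q)\ne0$. Some $X_i$ maps it to a nonzero vector $\lambda_1\mathsf y_i+\lambda_2\mathsf q_i$. If $\lambda_1\ne0$, then $X_0^2$ maps this vector to $(-\lambda_1G\Psi^2G\mathbf e_i,0,0)\ne0$, which some $X_j$ maps to a nonzero multiple of $\mathsf q_j$.

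In either case $W$ contains some $\mathsf q_j$. By (14) and the irreducibility of $G$, it contains every $\mathsf q_j$ and every $\mathsf y_j$. Applying $X_0$ gives $W=\mathbb R^{3m}$.

Suppose now that every element of $\mathcal S$ has spectral radius at most one. Burnside's trace argument shows that $\mathcal S$ is bounded, as follows. The real span of $\mathcal S$ is an irreducible matrix algebra, hence simple. The kernel of the form $\operatorname{tr}(XY)$ on this algebra is an ideal that does not contain $I$, so the form is nondegenerate. Choose a basis $\{Y_k\}\subset\mathcal S$. The bounds $|\operatorname{tr}(\Phi Y_k)|\le3m$ then bound all $\Phi\in\mathcal S$.

The system matrices have trace zero. The closure of $\mathcal S$ is thus a compact subsemigroup of $SL(3m,\mathbb R)$, and hence a compact group. It preserves an inner product, for which every $X_j$ is skew. By (14),

$$\langle\mathsf y_j,\mathsf y_i\rangle=\langle X_j\mathsf q_j,\mathsf y_i\rangle=-\langle\mathsf q_j,X_j\mathsf y_i\rangle=\langle\mathsf q_j,\mathsf q_j\rangle\,G_{ji}.$$

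With $d_j=\langle\mathsf q_j,\mathsf q_j\rangle$, the matrix $DG$ is the Gram matrix of the independent vectors $\mathsf y_i$. So $G$ is reciprocal. $\blacksquare$

*Proof of Theorem 2(b):* Let $\mathcal I$ index a block that is not reciprocal. Apply Lemma 3 to this block to obtain $\mathcal S$ and $\Phi$. We use only commands supported on $\mathcal I$, so earlier blocks do not depend on the command.

In (13), $y'(0)=(G-I)r+\varphi(x_0,0)$. The block is not the identity. Hence two suitable constant commands, applied for a short time, lead to states whose $\mathcal I$-components differ by some $v\ne0$. Under any common continuation, this difference evolves by $\mathcal S$.

The orbit $\mathcal Sv$ spans the state space of the block. For some $\Phi_1\in\mathcal S$, the vector $\Phi_1v$ therefore has a nonzero component in the unstable subspace of $\Phi$. Continue both commands by the one realizing $\Phi_1$, and then repeat the one realizing $\Phi$.

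The difference of the two solutions grows exponentially, so at least one of them does. Lemma 2 gives an error of at least $c$ after $O(\log\gamma)$ switches. Hold the command constant from then on. $\blacksquare$

The condition of Theorem 2 does not involve the tuning, the horizon or the command amplitude. Nor can weak coupling replace it. For small $\delta>0$, consider

$$G=I+\delta\begin{bmatrix}0&1&1\\1&0&1\\2&1&0\end{bmatrix}.$$

This matrix is diagonally dominant, and its eigenvalues $1-\delta$ and $1+\delta(1\pm\sqrt{13})/2$ are positive and distinct. It thus meets the matrix conditions of [3], [4] and [7]. It is not reciprocal, because symmetry of $DG$ would force $G_{12}G_{23}G_{31}=G_{21}G_{32}G_{13}$.

### D. Maneuvers That Settle

For a maneuver that comes to rest, the conclusion of the theorem in [1] survives reciprocal coupling at every adaptation gain.

*Theorem 3:* Let $G$ be reciprocal and $\zeta_i=(1,x_i)$. Suppose that $x_r-\bar x$ and $r-\bar r$ are bounded and square integrable on $[0,\infty)$ for some constants $\bar x,\bar r$. Then, for every tuning, every $\gamma>0$ and every initial condition, all signals are bounded and $e(t)\to0$.

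*Proof:* Let $\bar v=G^{-1}(\bar r-\varphi(\bar x,0))$, and define the constant vectors $\theta_i^*=\bar v_i\iota_i-\kappa(\iota_i'-(F_i\bar x_i)\iota_i)$. Then

$$\omega_i^T\theta_i^*=\bar v_i-\kappa y_i-\kappa F_i(x_{r,i}-\bar x_i).$$

Set $f=|x_r-\bar x|+|r-\bar r|$ and

$$V=z^TPz+y^TDG^{-1}y+\gamma^{-1}\sum_i d_i|\theta_i-\theta_i^*|^2.$$

Since $z^TPB=0$ and $\varphi$ is affine,

$$\dot V\le-z^TQz-2\kappa\, y^TDy+C|y|(|y|+|z|)+C(1+\kappa)|y|f.$$

For a large fixed $\kappa$, this gives $\dot V\le-c|e|^2+Cf^2$. Hence $V$ is bounded and $e\in L^2$. It follows that $\dot e$ is bounded, and Barbalat's lemma gives $e\to0$. $\blacksquare$

## IV. APPLICATION TO QUADROTORS

We return to the hover model (6), with an arbitrary invertible mixer $M$. Its relative gain array has entries $R_{ik}=M_{ik}(M^{-1})_{ki}$, and each of its columns sums to one.

### A. One Weakened Rotor

*Theorem 4:* In the model (6), let rotor $k$ have effectiveness $\beta\in(0,1)$, and let the other rotors be intact.

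(a) For every tuning and every such $\beta$, the inner loop transfers policies if and only if $R_{ik}\ge0$ for all $i$.

(b) Suppose that some $R_{ik}<0$ and that rotor $k$ carries load at hover, so that $(M^{-1}u_h)_k\ne0$. Then there is a nonempty open set of tunings for which the constant command $r\equiv0$ gives $\liminf_{\gamma\to\infty}\sup_{t\le T}|e(t)|>0$.

*Proof:* Let $\mathsf a$ be column $k$ of $M$, and let $\mathsf b^T$ be row $k$ of $M^{-1}$. Then

$$G=I-(1-\beta)\mathsf a\mathsf b^T,\qquad R_{ik}=\mathsf a_i\mathsf b_i,\qquad \mathsf b^T\mathsf a=1.$$

The indices with $R_{ik}\ne0$ form one block. Every other index forms a block equal to $1$.

If these $R_{ik}$ are all positive, take $D=\operatorname{diag}(\mathsf b_i/\mathsf a_i)$ on the block. There $DG=D-(1-\beta)\mathsf b\mathsf b^T$ is symmetric. It is positive definite because the eigenvalues of the block lie in $\{1,\beta\}$.

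Otherwise, there are indices with $R_{ik}>0>R_{jk}$. Then $G_{ij}G_{ji}=(1-\beta)^2R_{ik}R_{jk}<0$, so the block is not reciprocal. Theorem 2 proves (a).

For (b), keep these indices and note that $G_{jj}>0$. Scaling the matrices $\Gamma_l$ makes $\Psi^2=\operatorname{diag}(t_l)$ an arbitrary positive diagonal matrix. The characteristic polynomial of the $\{i,j\}$ submatrix of $G\Psi^2$ has discriminant

$$(G_{ii}t_i-G_{jj}t_j)^2+4G_{ij}G_{ji}t_it_j.$$

There are three cases.

- If $G_{ii}>0$, the discriminant is negative when $G_{ii}t_i=G_{jj}t_j$.
- If $G_{ii}=0$, it is negative for small $t_j/t_i$.
- If $G_{ii}<0$, small $t_j/t_i$ gives a negative eigenvalue.

Take the remaining $t_l$ small. By continuity, $G\Psi^2$ has an eigenvalue $\lambda\notin[0,\infty)$, and this is an open condition on the tuning.

Let $\mathsf w^T$ be a corresponding left eigenvector. If $\mathsf w^T\mathsf a=0$, then $\mathsf w^T\Psi^2=\lambda\mathsf w^T$, which is impossible. With $r=0$, system (13) gives $y''=-G\Psi^2y$, with $y(0)=0$ and $y'(0)=-(1-\beta)(\mathsf b^Tu_h)\mathsf a$. Thus $\mathsf w^Ty$ is a nonzero multiple of $\sin(\sqrt\lambda\,\tau)$, which grows exponentially. Lemma 2 completes the proof. $\blacksquare$

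### B. Perpendicular Booms

For the mixer of [1], $MM^T=\operatorname{diag}(4,2L^2,2L^2,4\mu^2)$. With $D=(MM^T)^{-1}$ we have $M^{-1}=M^TD$, so

$$DG=DM\Lambda M^TD\succ0.$$

Hence $G$ is reciprocal for every $\Lambda\succ0$, however many rotors are weakened and however severely. Errors in mass and inertia only rescale $D$. The first row of $M$ has no zero entry, so $G$ is diagonal only when $\Lambda$ is scalar. Theorems 1 and 3 therefore apply to every asymmetric loss of effectiveness in this model.

### C. Skewed Booms

For $0<|L'|<L$, the fourth row of the inverse of (5) is

$$\Big(\frac14,\ \frac{L'}{2(L^2-L'^2)},\ -\frac{L}{2(L^2-L'^2)},\ -\frac1{4\mu}\Big).$$

The relative gains of rotor 4 are therefore

$$\Big(\frac14,\ -\frac{L'^2}{2(L^2-L'^2)},\ \frac{L^2}{2(L^2-L'^2)},\ \frac14\Big).$$

The second entry is negative. By Theorem 4, any such skew, together with any loss of effectiveness in this rotor, prevents policy transfer for every tuning. This happens even though the allocation inverts the skewed mixer exactly. The constants in the lower bound depend on $L'$ and $\beta$, so for a small skew the effect may be small and may require a large gain.

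## V. SUMMARY & CONCLUSIONS

Under A1 and A2, independent MRAC-RL loops transfer policies through a constant invertible input coupling exactly when its blocks are reciprocal. For a reciprocal, nondiagonal coupling, the worst transient error has order $\min\{N\gamma^{-1/2},\gamma^{-1/6}\}$ for large $\gamma$ and $N$. In the hover model, tolerance of one weakened rotor is decided by the signs in one column of the mixer's relative gain array, whatever the severity of the fault.

The analysis does not cover actuator saturation, sampling of the inner loop, or the tilt nonlinearities of the evaluation model in [1]. The worst-case commands in Theorems 1 and 2 are functions of time that depend on $\gamma$. Only Theorem 4(b) uses one fixed command. When reciprocal blocks are coupled in one direction, we have not determined the exact error exponent.
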